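\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\E{{\cal E}}
\def\H{{\cal H}}
\def\I{{\cal I}}
\def\Q{{\cal Q}}
\def\S{{\cal S}}
\def\L{{\bf L}}
\def\bfn{{\bf n}}
\def\bfe{{\bf e}}
\def\one{{\bf 1}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\Hat{\widehat}
\def\meas{\hbox{meas}}
\def\Supp{\hbox{\rm Supp}}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\v{\vskip 1em}
\def\endproof{\hfill$\Box$\goodbreak}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Optimal Tree Crowns Lit from Finitely Many Directions Have Codimension One}
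\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study measures $\mu$ on a half space of $\R^d$ which maximize the sunlight
functional of Bressan and Sun, minus a ramified transportation cost with exponent
$1-\frac{1}{d-1}<\alpha<1$. If light arrives from finitely many directions, we prove
that every optimal measure has dimension exactly $d-1$. For $d\geq 3$ it has the form
$\rho\,\H^{d-1}$ on a set of $\sigma$-finite area, with $\rho^\alpha$ integrable.
Foliage of codimension one is thus a consequence of optimality, although the model
allows arbitrary measures.

The dimension estimate is stable under a small spreading of the light. For all $N$ and
$\ve>0$, if the light comes from $N$ sufficiently small spherical caps, then the
dimension is at most $d-1+\ve$. If it comes from a compact set of lower box dimension
$\sigma<1$, the dimension is at most $d-1+\sigma$.
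The proofs rely on positive quadrature formulas, which allow one to prune most of the
irrigation network with almost no loss of sunlight.
\end{abstract}

\section{Introduction}

In \cite{BS}, Bressan and Sun proposed to describe the crown of a tree as the solution
of a variational problem. The unknown is a positive measure $\mu$ on the upper half
space of $\R^d$, representing the foliage. One maximizes
$$\S^\eta(\mu)-c\,\I^\alpha(\mu).$$
Here $\S^\eta(\mu)$ is the light absorbed by $\mu$ when the directions of the rays are
distributed according to $\eta$, while $\I^\alpha(\mu)$ is the cost of a branched network
joining $\mu$ to the origin. Bressan, Palladino and Sun \cite{BPS} then obtained
maximizers without prescribing the total mass, and estimated their diameter.

These theorems do not say what the foliage looks like at small scales.
The model does not postulate thin leaves: a priori, $\mu$ may lie on a surface, fill a
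volume, or have an intermediate dimension. Mass on a set of dimension less than $d-1$
captures no light. On the other side, a finite irrigation cost only bounds the dimension
by $1/(1-\alpha)$, see \cite{DS}. This is no restriction when $\alpha\geq 1-1/d$.

Here we show that, under direct sunlight, the optimization selects the smallest possible
dimension. Let $d\geq 2$ and $1-\frac{1}{d-1}<\alpha<1$.
If light comes from finitely many directions, with arbitrary positions and intensities,
then {\it every optimal measure has dimension $d-1$} (Theorem~\ref{t:1}).
When $d\geq 3$ we obtain the more precise description
$$\mu~=~\rho\,\H^{d-1}\big|_\Sigma\,,\qquad\quad 0<\rho(x)\leq \frac{C}{|x|}\,,\qquad\quad
\int_\Sigma\rho^\alpha\,d\H^{d-1}~<~+\infty.$$
In three dimensions, all but an arbitrarily small fraction of the foliage thus lies on a
set of finite area. We also treat light sources of positive size, with $\eta\in\L^1$ as in
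\cite{BPS}. If $\eta$ is supported on $N$ caps whose radius is small enough, depending on
$d,\alpha,N,\ve$, then the dimension is at most $d-1+\ve$. This follows from a general bound
in terms of the covering numbers of the support of $\eta$ (Theorem~\ref{t:2}).
All these statements concern the measure $\mu$. We do not prove that $\Sigma$ is
rectifiable, nor do we estimate the dimension of its closure.

The underlying idea is a count of constraints. At resolution $s$, finitely many shadows
are described by $O(s^{1-d})$ real numbers. By a theorem of Carath\'eodory type, these
numbers can be reproduced using only $O(s^{1-d})$ paths of the irrigation network.
Since the cost is concave, a tree with many more branches at this scale is wasteful.
To turn this into a proof, two difficulties must be overcome.
\begin{itemize}
\item[(i)] The saving produced by pruning has to be bounded from below in terms of the
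geometry of $\mu$, with no information on which paths survive. We do this by cutting the
network into arcs along which the flux varies by at most a factor two. This leads to two
inequalities valid for every optimal irrigation plan.

\item[(ii)] The saving is only a power of $s$. The pruned tree must therefore reproduce the
shadows very accurately. We attach to each surviving path a flat piece of foliage whose
density has compactly supported Fourier transform, so that a sampling argument applies.
For sources of positive size there are too many constraints at small scales.
In this case we prune separately in each cube of side $Ls$, for a large fixed $L$,
correct the error exactly, and obtain a recursive inequality.
\end{itemize}

The plan of the paper is the following. Section~2 recalls the two functionals.
The inequalities mentioned in (i) are proved in Section~3. Section~4 contains a priori
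bounds on optimal measures, and shows that such measures exist in all the cases considered.
Light from finitely many directions is treated in Section~5, and more general sets of
directions in Section~6.

For ramified transport we refer to \cite{BCM, MMS, X}. The closest earlier result is due to
Bressan and Galtung \cite{BG}. For $d=2$ and a single direction of light, they proved that the
optimal measure is supported on two rays, provided that $\alpha\geq 1/2$ or that the
direction satisfies an angle condition. For the companion problem of tree roots, the optimal
measure in the plane has nowhere dense support \cite{BGS}. Numerical experiments with a
simplified payoff are found in \cite{BVZ}. Relations between irrigation cost and dimension
were studied in \cite{DS, XV}, and the approximation of a measure by finitely many atoms in
\cite{PP}. Dimension estimates for other problems involving branched transport were derived in
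\cite{DGR, PSX}. In particular, the passage from small scale energy bounds to dimension bounds is
the theme of \cite{DGR}. Our Lemma~\ref{l:prune} adds a remainder term to the first variation
inequality of Santambrogio \cite{S}. The quadrature theorem is Richter's \cite{R}, and the
sampling of band-limited projections is a classical tool in tomography \cite{N}.

\section{Review of the basic functionals}

Throughout the paper $d\geq 2$, and
\bel{al} k~\doteq~d-1,\qquad\qquad 1-\frac1k~<~\alpha~<~1.\eeq
We write $B(x,r)$ for a closed ball, $\H^k$ for the $k$-dimensional Hausdorff measure, and
$\|\nu\|$ for the total variation of a measure $\nu$. Its Fourier transform is
$\Hat\nu(\xi)=\int e^{-2\pi i x\cdot\xi}\,d\nu(x)$.

\begin{definition}
A positive measure $\mu$ has dimension at least $D$, or at most $D$, if for $\mu$-a.e.~$x$
one has respectively
$$\liminf_{r\to 0}\frac{\log\mu(B(x,r))}{\log r}~\geq~D,\qquad\hbox{or}\qquad
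\limsup_{r\to 0}\frac{\log\mu(B(x,r))}{\log r}~\leq~D.$$
If both hold, $\mu$ has dimension exactly $D$.
\end{definition}

The first condition implies that $\mu$ vanishes on sets of Hausdorff dimension $<D$.
The second implies that $\mu$ is concentrated on a set of Hausdorff dimension $\leq D$.

\subsection{The sunlight functional}

Let $\mu$ be a bounded positive measure on $\R^d$ and let $\bfn\in S^{d-1}$. Call $\mu^\bfn$
the orthogonal projection of $\mu$ on the hyperplane $E_\bfn^\perp$ perpendicular to $\bfn$, and
let $\Phi^\bfn$ be the density of its absolutely continuous part. Given a nonzero, bounded,
positive measure $\eta$ on $S^{d-1}$, define
\bel{Sdef}\S^\bfn(\mu)~\doteq~\int_{E_\bfn^\perp}\bigl(1-e^{-\Phi^\bfn(y)}\bigr)\,dy,\qquad\qquad
\S^\eta(\mu)~\doteq~\int\S^\bfn(\mu)\,d\eta(\bfn).\eeq
In \cite{BPS, BS} the measure $\eta$ has a density, while the main theorem of \cite{BG} concerns a
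Dirac mass.

The functional $\S^\eta$ is translation invariant. By Lemma~2.1 in \cite{BS}, it is monotone
and subadditive, and
\bel{S1}\S^\eta(\mu)\leq\|\eta\|\,\|\mu\|,\qquad\qquad
\S^\eta(\mu)\leq\|\eta\|\,\omega_k\,r^k\quad\hbox{if}\quad\Supp(\mu)\subseteq B(x,r).\eeq
Here $\omega_k$ is the volume of the unit ball in $\R^k$. We shall need two more properties:
\bel{S2}\bigl|\S^\bfn(\mu)-\S^\bfn(\nu)\bigr|~\leq~\|\mu^\bfn-\nu^\bfn\|,\eeq
\bel{S3}\S^\eta(\mu*\lambda)~\geq~\S^\eta(\mu)\qquad\hbox{for every probability measure }\lambda.\eeq
The first holds because $t\mapsto 1-e^{-t}$ is 1-Lipschitz on $\R_+$. For the second, note that
the absolutely continuous part of $(\mu*\lambda)^\bfn=\mu^\bfn*\lambda^\bfn$ has density at least
$\Phi^\bfn*\lambda^\bfn$, and apply Jensen's inequality.

Finally, the Fourier transform of $\mu^\bfn$ is the restriction of $\Hat\mu$ to $E_\bfn^\perp$.

\subsection{Optimal irrigation plans}

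Let $M=\|\mu\|$ and let $\Theta=[0,M]$ be a set of particles. An irrigation plan for $\mu$ is a
measurable family of paths $t\mapsto\chi(\theta,t)$, $t\in[0,T(\theta)]$, starting at the origin
and parameterized by arc length, whose endpoint map $X(\theta)\doteq\chi(\theta,T(\theta))$ pushes
Lebesgue measure forward to $\mu$. Call $\gamma_\theta\subset\R^d$ the image of the path of $\theta$.
The flux through $x$, the landscape function, and the cost of the plan are
$$m(x)\doteq\meas\{\theta\,;~x\in\gamma_\theta\},\qquad
Z(\theta)\doteq\int_0^{T(\theta)}m(\chi(\theta,t))^{\alpha-1}dt,\qquad
\E^\alpha(\chi)\doteq\int_\Theta Z\,d\theta.$$
The irrigation cost $\I^\alpha(\mu)$ is the infimum of $\E^\alpha(\chi)$ over all plans.

We recall some standard facts, see \cite{BCM}. If $\I^\alpha(\mu)<\infty$, an optimal plan exists.
After removing a null set of particles, all its paths are injective and satisfy the
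\v
\noindent{\bf Single Path Property:} If $m(x)>0$, all particles passing through $x$ follow the
same arc from the origin to $x$.
\v
\noindent The network $\Gamma\doteq\{x\,;~m(x)>0\}$ has $\sigma$-finite length, and by Fubini's theorem
\bel{Em}\E^\alpha(\chi)~=~\int_\Gamma m^\alpha\,d\H^1.\eeq
The same formula applies to any plan obtained by restricting $\chi$, or by assigning positive
masses to finitely many of its paths.

The functional $\I^\alpha$ is monotone and countably subadditive. It is homogeneous of degree
$\alpha$ in the mass and of degree one under dilations. Plans can be concatenated: if
$\nu_j$ are countably many positive measures with masses $p_j$, $\sum_jp_j<\infty$, and if
$\I^\alpha_x$ denotes the irrigation cost from the point $x$, then
\bel{conc}\I^\alpha\Big(\sum_j\nu_j\Big)~\leq~\I^\alpha\Big(\sum_jp_j\delta_{x_j}\Big)+\sum_j\I^\alpha_{x_j}(\nu_j).\eeq
Indeed, the flux of the concatenated plan is at least that of each stage, and $\alpha-1<0$.
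Since $\alpha>1-1/k$, any measure of mass $p$ on a $k$-dimensional unit cube can be irrigated from
a vertex at a cost $\leq Cp^\alpha$, see \cite{X}.

\section{Two estimates on irrigation networks}

In this section $\mu$ is any positive measure with mass $0<M<\infty$ and finite irrigation cost, and
$\chi$ is an optimal plan as above. Removing a further null set of particles, we assume that
$Z(\theta)<\infty$ and $X(\theta)\in\Supp(\mu)$ for all $\theta\in\Theta$. In particular,
$\H^1(\gamma_\theta\setminus\Gamma)=0$.

For $x\in\Gamma$ let $\Theta_x$ be the set of particles passing through $x$. Write $y\preceq x$ if
$y$ lies on their common arc from the origin to $x$. In this case $\Theta_x\subseteq\Theta_y$.
If $x,y\in\Gamma$ are not comparable, then $\Theta_x$ and $\Theta_y$ are disjoint.

For $i\in\Z$, consider the level set
$$\Gamma_i~\doteq~\{x\,;~~2^{i-1}<m(x)\leq 2^i\}.$$
On $\Gamma_i$, comparability is an equivalence relation. Indeed, transitivity could only fail if
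some $z\in\Gamma_i$ preceded two incomparable points $x,y\in\Gamma_i$. But then
$m(z)\geq m(x)+m(y)>2^i$. We call the equivalence classes the {\it limbs} of level $i$. There are
finitely many of each level, because distinct limbs of the same level are visited by disjoint sets
of particles.

A limb $b\subseteq\Gamma_i$ is totally ordered, and contains every point lying between two of its
points. Hence it is an arc, possibly degenerate or without endpoints. We write $m_b\doteq 2^i$ and
$\ell_b\doteq\H^1(b)$. By (\ref{Em}), $\ell_b$ is finite. Two properties will be used.
\begin{itemize}
\item[{\bf (L1)}] Each path $\gamma_\theta$ meets at most one limb of each level.
\item[{\bf (L2)}] The particles whose path meets $b$ have total mass at most $m_b$.
\end{itemize}
The first holds because points of $\Gamma$ on the same path are comparable. The second holds because
the sets $\Theta_x$, $x\in b$, are nested.

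Let $\Q_r$ be the grid of cubes $rz+[0,r[^d$, $z\in\Z^d$. We measure the branching of the network
at scale $s$, and the spreading of $\mu$ at scale $r$, by
\bel{AB}\B(s)~\doteq~\sum_b m_b^\alpha\,\min\{\ell_b,s\},\qquad\qquad
\A(r)~\doteq~r\sum_{Q\in\Q_r}\mu(Q)^\alpha.\eeq
The first sum ranges over all limbs. By (\ref{Em}),
\bel{Bb}\B(s)~\leq~2^\alpha\,\I^\alpha(\mu)\qquad\hbox{for all }s>0.\eeq

The first lemma estimates the cost saved by retaining only finitely many paths.

\begin{lemma}\label{l:prune}
Let the particles $\theta_1,\dots,\theta_J$ and the weights $p_1,\dots,p_J>0$ satisfy
\bel{Zc}\sum_jp_j\,Z(\theta_j)~=~\int_\Theta Z\,d\theta.\eeq
Then, for every $s>0$, the measure $\mu'\doteq\sum_jp_j\delta_{X(\theta_j)}$ satisfies
\bel{prune}\I^\alpha(\mu')~\leq~\I^\alpha(\mu)-c_1\,\B(s)+C_1\,s\sum_jp_j^\alpha.\eeq
The constants $c_1,C_1>0$ depend only on $\alpha$.
\end{lemma}

{\bf Proof. 1.} Sending the mass $p_j$ along $\gamma_j\doteq\gamma_{\theta_j}$ we obtain a plan for
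$\mu'$, with flux $m'=\sum_jp_j\one_{\gamma_j}$. By (\ref{Zc}) and (\ref{Em}),
\bel{lin}\int_\Gamma m^{\alpha-1}m'\,d\H^1~=~\sum_jp_jZ(\theta_j)~=~\int_\Gamma m^\alpha\,d\H^1.\eeq
Strict concavity yields
$$t^\alpha~\leq~1+\alpha(t-1)-c_0\one_{\{t\leq 1/2\}}\quad\hbox{for }t\geq 0,\qquad\quad
c_0\doteq 1-\frac\alpha2-2^{-\alpha}>0.$$
Take $t=m'/m$, multiply by $m^\alpha$ and integrate over $\Gamma$. By (\ref{lin}) the linear term
vanishes. Therefore
\bel{gain}\I^\alpha(\mu')~\leq~\I^\alpha(\mu)-c_0\int_{\Gamma\cap\{m'\leq m/2\}}m^\alpha\,d\H^1.\eeq

{\bf 2.} Let $x$ belong to a limb $b$. If $m'(x)>m(x)/2$, then $m'(x)>m_b/4$, and hence
$\sum_j\min\{p_j,m_b\}\one_{\gamma_j}(x)\geq m_b/4$. At every point of $b$ we thus have
\bel{pt}m^\alpha\,\one_{\{m'\leq m/2\}}~\geq~2^{-\alpha}\Big(m_b^\alpha-4\,m_b^{\alpha-1}
\sum_j\min\{p_j,m_b\}\,\one_{\gamma_j}\Big).\eeq
In each limb choose a subarc of length $\min\{\ell_b,s\}$. Integrate (\ref{pt}) over these subarcs
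and sum. By (L1), each path $\gamma_j$ contributes a length at most $s$ at each level. Hence
$$2^\alpha\int_{\Gamma\cap\{m'\leq m/2\}}m^\alpha\,d\H^1~\geq~
\B(s)-4s\sum_j\sum_{i\in\Z}2^{i(\alpha-1)}\min\{p_j,2^i\}.$$
Since $0<\alpha<1$, the inner sum consists of two geometric series and is bounded by $Cp_j^\alpha$.
Together with (\ref{gain}), this gives (\ref{prune}).
\endproof
\v
The second lemma shows that a measure can be widely spread only if its network has many branches.

\begin{lemma}\label{l:cover}
There is a constant $C_2$, depending only on $d,\alpha$, such that for every $r>0$
\bel{cover}\A(r)~\leq~C_2\Big(rM^\alpha+\sum_{j\geq 0}2^{-\alpha j}\,\B(2^jr)\Big).\eeq
\end{lemma}

{\bf Proof. 1.} Call a limb {\it long} if $\ell_b>r$, and {\it short} otherwise. If $T(\theta)>r$,
the {\it final arc} of the particle $\theta$ is the set $\chi(\theta,[T(\theta)-r,T(\theta)])$.
Divide the particles in three classes: those with $T(\theta)\leq r$, those whose final arc meets a
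long limb, and all the others. Let $\mu=\mu_0+\mu_1+\mu_2$ be the corresponding decomposition.
Since $t\mapsto t^\alpha$ is subadditive, the three measures can be treated separately.

The measure $\mu_0$ is supported in $B(0,r)$. It contributes at most $CrM^\alpha$.
\v
{\bf 2.} For a long limb $b$, let $\mu_b$ be the distribution of the endpoints of all particles whose
final arc meets $b$. Then $\mu_1\leq\sum_b\mu_b$, and $\|\mu_b\|\leq m_b$ by (L2). Moreover, $\mu_b$ is
supported within distance $r$ from $b$, hence on at most $C\ell_b/r$ cubes of $\Q_r$.
Choose $j\geq 0$ so that $2^jr<\ell_b\leq 2^{j+1}r$. By H\"older's inequality,
$$r\sum_Q\mu_b(Q)^\alpha~\leq~C\,r\,m_b^\alpha\,(\ell_b/r)^{1-\alpha}~\leq~
2C\cdot 2^{-\alpha j}\,m_b^\alpha\min\{\ell_b,2^jr\}.$$
Summing over all long limbs, we bound the contribution of $\mu_1$ by a multiple of the series in
(\ref{cover}).
\v
{\bf 3.} Let $\Gamma'$ be the union of the short limbs. Fix a cube $Q$ with $\mu_2(Q)>0$. Let $m_Q(x)$
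be the mass of the particles of the third class which end in $Q$, and whose final arc contains $x$.
Then $m_Q\leq\min\{m,\mu_2(Q)\}$, and $m_Q$ vanishes outside the closed $r$-neighborhood $Q^*$ of $Q$.
Each of these final arcs has length $r$ and lies in $\Gamma'$, up to a set of zero length.
By Fubini's theorem, $\int_{\Gamma'}m_Q\,d\H^1=r\mu_2(Q)$. Therefore
$$r\,\mu_2(Q)^\alpha~=~\mu_2(Q)^{\alpha-1}\int_{\Gamma'}m_Q\,d\H^1~\leq~\int_{\Gamma'}m_Q^\alpha\,d\H^1
~\leq~\int_{\Gamma'\cap Q^*}m^\alpha\,d\H^1.$$
The sets $Q^*$ have bounded overlap. Hence $\mu_2$ contributes at most
$C\sum_{\ell_b\leq r}m_b^\alpha\ell_b\leq C\B(r)$.
\endproof

\begin{corollary}\label{c:dim}
Assume that $\sup_{s>0}s^{-\beta}\B(s)<\infty$, for some $0\leq\beta<\alpha$, and set
$D\doteq\frac{1-\beta}{1-\alpha}$. Call $Q_r(x)$ the cube of $\Q_r$ containing $x$. Then
\bel{mom}\sup_{0<r\leq 1}~\int\left(\frac{\mu(Q_r(x))}{r^D}\right)^{\alpha-1}d\mu(x)~<~\infty,\eeq
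and $\mu$ has dimension at most $D$.
\end{corollary}

{\bf Proof.} The integral in (\ref{mom}) equals $r^{-\beta}\A(r)$. This is bounded for $r\leq 1$,
by (\ref{cover}) and because $\beta<\alpha$. For any $\ve>0$, Markov's inequality now gives
$$\mu\bigl(\{x\,;~\mu(Q_r(x))<r^{D+\ve}\}\bigr)~\leq~C\,r^{\ve(1-\alpha)}.$$
These bounds are summable over $r=2^{-j}$. Since $Q_r(x)\subset B(x,\sqrt d\,r)$, the conclusion
follows from the Borel--Cantelli lemma.
\endproof

\section{Existence of optimal crowns and a priori bounds}

We consider the following problem from \cite{BPS}.
\begin{itemize}
\item[{\bf (OPB)}] {\bf Optimization Problem for Branches.} {\it Given $c>0$,
\bel{OB}\hbox{maximize:}\quad\S^\eta(\mu)-c\,\I^\alpha(\mu)\eeq
over all bounded positive measures supported on the half space $\{x_d\geq 0\}$.}
\end{itemize}
Allowing all Radon measures would make no difference. Indeed, by Section~2.3 in \cite{BPS},
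\bel{tail}\I^\alpha(\mu)~\geq~r\,\mu\bigl(\{|x|\geq r\}\bigr)^\alpha\qquad\hbox{for all }r>0,\eeq
so that a Radon measure with finite cost is bounded.

Our results also cover the problem with an additional constraint $\|\mu\|\leq\kappa_0$, where
$\kappa_0>0$. An atom at the origin affects neither functional, and will always be removed.
By an {\bf optimal measure} we thus mean a maximizer of (\ref{OB}), with or without the mass
constraint, such that $\mu(\{0\})=0$.

An optimal measure is never zero. To see this, take a uniform measure $\nu$ on a $k$-dimensional cube
in the half space, oriented so that $\S^\eta(\nu)>0$. Dilate it by a factor $t$ and multiply its mass
by $t^k$. The payoff becomes $t^k\S^\eta(\nu)-c\,t^{1+\alpha k}\I^\alpha(\nu)$. By (\ref{al}), this is
positive for small $t$.

\begin{lemma}\label{l:ap}
Let $\mu$ be an optimal measure, with mass $M$, and set $R_0\doteq\|\eta\|M^{1-\alpha}/(c\alpha)$.
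Then $\Supp(\mu)\subseteq B(0,R_0)$, and
\bel{frost}\mu(B(x,r))~\leq~2R_0\,\omega_k\,\frac{r^k}{|x|}\qquad\hbox{whenever}\quad 0<r\leq |x|/2.\eeq
In particular, $\mu$ has dimension at least $d-1$.
\end{lemma}

{\bf Proof.} Given a Borel set $A$, let $\mu_A$ be the restriction of $\mu$ to $A$, and let $m_A$ be the
flux of the particles ending in $A$. We have $(m-m_A)^\alpha\leq m^\alpha-\alpha m^{\alpha-1}m_A$ on
$\Gamma$, and $Z(\theta)\geq M^{\alpha-1}|X(\theta)|$. Hence
\bel{rem}\I^\alpha(\mu)-\I^\alpha(\mu-\mu_A)~\geq~\alpha\int_{\{X\in A\}}Z\,d\theta~\geq~
\alpha M^{\alpha-1}\int_A|x|\,d\mu.\eeq
By the optimality of $\mu$ and the subadditivity of $\S^\eta$, this implies
\bel{rem2}c\,\alpha M^{\alpha-1}\int_A|x|\,d\mu~\leq~\S^\eta(\mu_A).\eeq
It remains to apply the two bounds in (\ref{S1}), with $A=\{|x|>R_0\}$ and $A=B(x,r)$ respectively.
\endproof
\v
Our competitors will have small tails below the ground. The next lemma allows for this.

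\begin{lemma}\label{l:lift}
Let $\mu$ be an optimal measure, with mass $M$. Let $\nu$ be any positive measure on $\R^d$ with the
same mass. Then, for every $t>0$,
\bel{lift}c\bigl(\I^\alpha(\mu)-\I^\alpha(\nu)\bigr)~\leq~\S^\eta(\mu)-\S^\eta(\nu)+c\,tM^\alpha
+\|\eta\|\,\nu\bigl(\{x_d<-t\}\bigr).\eeq
\end{lemma}

{\bf Proof.} Translate $\nu$ upward by $t$. This leaves the sunlight unchanged and, by (\ref{conc}),
increases the irrigation cost by at most $tM^\alpha$. Then delete the mass remaining in $\{x_d<0\}$.
The cost does not increase, while the sunlight decreases by at most the last term in (\ref{lift}).
The resulting measure is admissible, and (\ref{lift}) follows from the optimality of $\mu$.
\endproof
\v
The existence theorems in \cite{BPS} assume $\eta\in\L^1$, and also $\alpha>(\sqrt5-1)/2$ when $d=2$.
For completeness we check that neither restriction is needed. The competitors are those of
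\cite{BPS}, now combined with (\ref{rem}).

\begin{proposition}\label{p:ex}
If (\ref{al}) holds, the problem (OPB) has a solution, with or without the mass constraint.
\end{proposition}

{\bf Proof. 1.} By subadditivity, (\ref{S1}) and (\ref{tail}), for every $r>0$ we have
$$\S^\eta(\mu)~\leq~\|\eta\|\Big(\omega_kr^k+\bigl(\I^\alpha(\mu)/r\bigr)^{1/\alpha}\Big).$$
Minimizing over $r$ gives $\S^\eta(\mu)\leq C\,\I^\alpha(\mu)^{k/(1+\alpha k)}$. The exponent is less than
one. Therefore all measures with nonnegative payoff have uniformly bounded cost.

Under the constraint $\|\mu\|\leq\kappa_0$, a maximizing sequence is thus tight, by (\ref{tail}).
Along a weakly convergent subsequence $\I^\alpha$ is lower semicontinuous \cite{BCM}, and each $\S^\bfn$ is
upper semicontinuous \cite[Lemma~2.3]{BS}. Since $\S^\bfn\leq\kappa_0$, Fatou's lemma yields an optimal
measure $\mu$ for the constrained problem.
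\v
{\bf 2.} We claim that $M=\|\mu\|$ is bounded independently of $\kappa_0$. The mass outside the unit ball is
bounded by step {\bf 1} and (\ref{tail}). For $r\leq 1$, let $A=\{r/2<|x|\leq r\}$. If $d\geq 3$, then
(\ref{rem2}) and (\ref{S1}) give $\mu(A)\leq CM^{1-\alpha}r$.

If $d=2$, let $\mu^\circ$ be the measure with linear density $r^{-1/2}$ on the upper half circle of radius
$r$. Its mass is $\pi r^{1/2}$, and $\I^\alpha(\mu^\circ)\leq Cr^{1+\alpha/2}$. Either
$\mu(A)\leq\pi r^{1/2}$, or else $\tilde\mu\doteq\mu-\mu_A+\mu^\circ$ is admissible. In every direction,
the upper half disc projects on an interval of length $\leq 2r$. On this interval the projection of
$\tilde\mu$ has density $\geq r^{-1/2}$. Elsewhere it coincides with the projection of $\mu$. Hence
$$\S^\eta(\tilde\mu)~\geq~\S^\eta(\mu)-2r\|\eta\|\exp(-r^{-1/2}).$$
If $\tilde\mu$ is admissible, optimality and (\ref{rem}) thus yield $\mu(A)\leq CM^{1-\alpha}r^{\alpha/2}$.

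Summing over $r=2^{-j}$, in all dimensions we obtain $M\leq C(1+M^{1-\alpha})$. Hence $M\leq M_0$, with
$M_0$ independent of $\kappa_0$. The maximum payoff is therefore the same for all $\kappa_0\geq M_0$, and a
maximizer for $\kappa_0=M_0$ solves the unconstrained problem.
\endproof

\section{Light from finitely many directions}

We are now ready to state our main result.

\begin{theorem}\label{t:1}
Let $d\geq 2$ and $1-\frac{1}{d-1}<\alpha<1$. Assume that $\eta$ is supported on finitely many directions
$\bfn_1,\dots,\bfn_N$. Then every optimal measure $\mu$ has dimension exactly $d-1$.

If $d\geq 3$, there exist in addition a Borel set $\Sigma$, a Borel function $\rho$ on $\Sigma$ and a
constant $C$ such that
\bel{leaf}\mu~=~\rho\,\H^{d-1}\big|_\Sigma\,,\qquad\quad 0<\rho(x)\leq\frac{C}{|x|}\,,\qquad\quad
\int_\Sigma\rho^\alpha\,d\H^{d-1}~<~+\infty.\eeq
\end{theorem}

The proof uses two more ingredients. The first is the following version of Carath\'eodory's theorem,
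due to Richter \cite{R}; see also \cite{BT}.

\begin{lemma}\label{l:R}
Let $f_1,\dots,f_n$ be real integrable functions on a measurable set $\Theta'\subseteq\Theta$ of positive
measure. Then there exist $J\leq n+1$ points $\theta_j\in\Theta'$ and weights $p_j>0$ such that
$$\sum_{j=1}^Jp_jf_i(\theta_j)~=~\int_{\Theta'}f_i\,d\theta,\qquad i=1,\dots,n.$$
\end{lemma}

The second is a model leaf, transversal to all light rays. Assume that, for some unit vector $\bfe$ and
some $\tau>0$,
\bel{tr}|\bfn\cdot\bfe|~\geq~\tau\qquad\hbox{for all }\bfn\in\Supp(\eta).\eeq
This can always be achieved when $\Supp(\eta)$ is finite. Fix a Schwartz function $\vp\geq 0$ on $\R^k$,
with integral one, whose Fourier transform is supported in $B(0,\tau)$. For example, $\vp$ can be the
squared modulus of a function with smooth Fourier transform supported in $B(0,\tau/2)$.
Identify $\R^k$ isometrically with $E_\bfe^\perp$. Let $\lambda_s$ be the probability measure on this
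hyperplane with density $s^{-k}\vp(y/s)$, regarded as a measure on $\R^d$.

\begin{lemma}\label{l:leaf}
There is a constant $C_3$, depending only on $d,\alpha,\tau$, such that for all $p>0$ and $0<s\leq 1$
\bel{l1}\I^\alpha(p\lambda_s)~\leq~C_3\,s\,p^\alpha,\qquad\qquad
\lambda_s\bigl(\{|x|\geq s^\alpha/2\}\bigr)~\leq~C_3\,s.\eeq
Moreover, for every $\bfn\in\Supp(\eta)$,
\bel{l2}\Hat\lambda_s(\xi)=0\qquad\hbox{if}\quad\xi\in E_\bfn^\perp,\quad|\xi|>1/s.\eeq
\end{lemma}

{\bf Proof.} Cut $\R^k$ into unit cubes $z+[0,1[^k$, with masses $a_z$ under $\lambda_1$. Then
$\I^\alpha(\lambda_1)\leq C\sum_za_z^\alpha(1+|z|)<\infty$, by the rapid decay of $\vp$. The first bound in
(\ref{l1}) follows by scaling. The second also follows from the rapid decay, because $\alpha<1$.

Next, write $\xi=\xi'+t\bfe$ with $\xi'\in E_\bfe^\perp$, so that $\Hat\lambda_s(\xi)=\Hat\vp(s\xi')$.
If $\xi\cdot\bfn=0$, then (\ref{tr}) gives $\tau|t|\leq\sqrt{1-\tau^2}\,|\xi'|$. Hence $|\xi'|\geq\tau|\xi|$,
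proving (\ref{l2}).
\endproof
\v
{\bf Proof of Theorem~\ref{t:1}.} Fix an optimal plan for $\mu$, as in Section~3, and let $0<s\leq 1$.
In this proof the constants $C$ may depend on $\mu$ and on the data, but not on $s$.
\v
{\bf 1.} Let $R_0$ be as in Lemma~\ref{l:ap}. In each hyperplane $E_i\doteq E_{\bfn_i}^\perp$ choose
orthonormal coordinates, and consider the lattice $\Lambda_i\doteq(4R_0)^{-1}\Z^k\subset E_i$. The set
$$F~\doteq~\bigcup_{i=1}^N\,\{\xi\in\Lambda_i\,;~|\xi|\leq 1/s\}$$
contains the origin and has at most $Cs^{-k}$ elements. Apply Lemma~\ref{l:R} to $Z$ and to the real and
imaginary parts of $\exp(-2\pi i\,X(\theta)\cdot\xi)$, $\xi\in F$. We obtain a measure
$\mu'=\sum_{j=1}^Jp_j\delta_{X(\theta_j)}$ which satisfies (\ref{Zc}), together with
\bel{match}J\leq Cs^{-k},\qquad\quad\Hat{\mu'}=\Hat\mu\quad\hbox{on }F,\qquad\quad
\Supp(\mu')\subseteq\Supp(\mu).\eeq
In particular $\|\mu'\|=M$. Our competitor is $\nu\doteq\mu'*\lambda_s$.
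\v
{\bf 2.} We claim that
\bel{Sn}\S^\eta(\nu)~\geq~\S^\eta(\mu)-Cs.\eeq
Let $\zeta_i$ be the projection on $E_i$ of the signed measure $(\mu-\mu')*\lambda_s$. By (\ref{match}) and
(\ref{l2}), its Fourier transform vanishes on the entire lattice $\Lambda_i$. Hence the image of $\zeta_i$ on
the torus $E_i/(4R_0\Z^k)$ is zero. The quotient map is injective on the cube $K=[-2R_0,2R_0[^k$. Therefore
$$|\zeta_i|(K)~\leq~|\zeta_i|(E_i\setminus K).$$
Since $\mu$ and $\mu'$ are supported in $B(0,R_0)$, it follows that
$$\|\zeta_i\|~\leq~2\,|\zeta_i|(E_i\setminus K)~\leq~4M\,\lambda_s\bigl(\{|x|\geq R_0\}\bigr)~\leq~Cs.$$
By (\ref{S2}) we deduce $\S^\eta(\nu)\geq\S^\eta(\mu*\lambda_s)-Cs$. Then (\ref{S3}) gives (\ref{Sn}).
\v
{\bf 3.} Set $\beta\doteq 1-k(1-\alpha)$, so that $0<\beta\leq\alpha$. By H\"older's inequality,
$$s\sum_jp_j^\alpha~\leq~s\,J^{1-\alpha}M^\alpha~\leq~Cs^\beta.$$
Using (\ref{conc}), (\ref{l1}) and Lemma~\ref{l:prune}, we find
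\bel{In}\I^\alpha(\nu)~\leq~\I^\alpha(\mu')+C_3\,s\sum_jp_j^\alpha~\leq~\I^\alpha(\mu)-c_1\B(s)+Cs^\beta.\eeq
Moreover $\nu(\{x_d<-s^\alpha\})\leq Cs$, by (\ref{l1}). Insert these bounds and (\ref{Sn}) in (\ref{lift}),
with $t=s^\alpha$. This yields the key estimate
\bel{key}\B(s)~\leq~Cs^\beta\qquad\hbox{for all }0<s\leq 1.\eeq

{\bf 4.} By (\ref{key}) and (\ref{Bb}), Corollary~\ref{c:dim} applies with any exponent $0\leq\beta'<\beta$.
Letting $\beta'\to\beta$, we see that $\mu$ has dimension at most $\frac{1-\beta}{1-\alpha}=k$.
The opposite bound was proved in Lemma~\ref{l:ap}.
\v
{\bf 5.} Now let $d\geq 3$. Then $\beta<\alpha$, so that (\ref{mom}) holds with $D=k$. Consider the upper density
$$\bar\rho(x)~\doteq~\limsup_{r\to 0}\,r^{-k}\mu(B(x,r)).$$
Since $Q_r(x)\subset B(x,\sqrt d\,r)$ and $\alpha-1<0$, Fatou's lemma applied to (\ref{mom}) along
$r=2^{-j}$ gives
\bel{fat}\int\bar\rho^{\,\alpha-1}\,d\mu~<~\infty.\eeq
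Hence $\mu$ is concentrated on the Borel set $\Sigma\doteq\{x\neq 0\,;~\bar\rho(x)>0\}$. By (\ref{frost}),
$\bar\rho(x)\leq C/|x|$.

The density theorem for Hausdorff measures \cite[Theorem~6.9]{M} states that, if $t\leq\bar\rho\leq 2t$ on a
Borel set $A$, then $C^{-1}t\,\H^k(A)\leq\mu(A)\leq C\,t\,\H^k(A)$, with $C$ depending only on $d$.
Applying this for $t=2^i$, $i\in\Z$, we conclude that $\H^k$ is $\sigma$-finite on $\Sigma$ and that
$\mu=\rho\,\H^k|_\Sigma$, where $C^{-1}\bar\rho\leq\rho\leq C\bar\rho$. Finally, by (\ref{fat}),
$$\int_\Sigma\rho^\alpha\,d\H^k~=~\int\rho^{\alpha-1}\,d\mu~<~\infty.$$
This proves (\ref{leaf}).
\endproof

\begin{remark}{\rm
Let $d\geq 3$, and think of $\rho$ as the thickness of the foliage. By (\ref{leaf}), the set where $\rho>t$
has area at most $Ct^{-\alpha}$, and its complement carries a mass at most $Ct^{1-\alpha}$.
By \cite[Theorem~7.7]{M}, almost every ray in a given direction meets $\{\rho>t\}$ in finitely many points.
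Light is thus absorbed at countably many points of almost every ray, rather than continuously along it.}
\end{remark}

\section{Dependence on the set of light directions}

A real source of light, such as the sun, has a small but positive angular radius $\delta$. At scales
$s\ll\delta$ the count of constraints in the previous proof breaks down. Nevertheless, the dimension of the
crown is controlled by a covering of $\Supp(\eta)$ at one single scale.

\begin{theorem}\label{t:2}
Let $d\geq 2$ and $1-\frac{1}{d-1}<\alpha<1$. For any $\tau,\ve\in\,]0,1]$ there exists
$\delta_0=\delta_0(d,\alpha,\tau,\ve)>0$ with the following property. Assume that $\eta$ satisfies the
transversality condition (\ref{tr}). Assume also that, for some $\sigma\geq 0$ and some
$0<\delta\leq\delta_0$, its support is covered by at most $\delta^{-\sigma}$ caps
$\{|\bfn-\bfn_i|\leq\delta\}$, with $\bfn_i\in S^{d-1}$. Then every optimal measure has dimension at least
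$d-1$ and at most $d-1+\sigma+\ve$.
\end{theorem}

We shall prune separately in each cube of side $Ls$, with $L=1/\delta$. The sampling error is then small in
terms of $L$, but does not vanish as $s\to 0$. It must therefore be removed exactly, which is the purpose of
the next lemma.

Fix an integer $q$ such that
\bel{q}\alpha q~>~d+1,\qquad\qquad(1-\alpha)(q-d)~\geq~1.\eeq
Fix also a continuous probability density $\psi$ on $\R^d$ such that
\bel{psi}\Supp(\Hat\psi)\subseteq B(0,1),\qquad\quad C^{-1}(1+|x|)^{-q}\leq\psi(x)\leq C(1+|x|)^{-q}.\eeq
Such a density is obtained by convolving $(1+|x|)^{-q}$ with a nonnegative Schwartz function whose Fourier
transform is supported in the unit ball, and normalizing. In this section the constants $C$ depend only on
$d,\alpha,\tau$.

\begin{lemma}\label{l:quad}
Given $0<\ve\leq 1$, the following holds for all $L\geq L_0(d,\alpha,\ve)$. Set
$$\kappa~\doteq~L^{-(d+1)/\alpha},\qquad\qquad h~\doteq~(4L)^{-1}.$$
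Let $V=-V$ be a subset of $B(0,L)$ containing the origin, and covered by $N$ slabs
$\{|\xi\cdot\bfn_i|\leq 1\}$, with $|\bfn_i|=1$. Then there is a set $F\subset\R^d$ containing the origin, with
\bel{cF}\#F~\leq~C\min\bigl\{NL^{k+\ve/2},~L^d\bigr\},\eeq
which has the following property. If $\nu,\nu'$ are positive measures of mass $p$ on $[0,1]^d$, with
$\Hat\nu=\Hat{\nu'}$ on $F$, then there is a measure $w=\sum_{z\in h\Z^d}w_z\delta_z$ such that
\bel{ex}\Hat{\nu'}+\Hat w~=~(1+\kappa\Hat\psi)\,\Hat\nu\qquad\hbox{on }V,\eeq
\bel{wz}0~\leq~w_z~\leq~C\,\kappa\,p\,h^d\,(1+|z|)^{-q}.\eeq
\end{lemma}

{\bf Proof. 1.} Set $W\doteq L^{\ve/2}$. We can assume $2\leq W\leq L-1$. Define
$$F~\doteq~\Big\{\omega\in\tfrac13\Z^d\,;~~|\omega|\leq 2L,\quad|\omega\cdot\bfn_i|\leq 2W~\hbox{ for some }i\Big\}.$$
This set satisfies (\ref{cF}). Call $V^+$ the 1-neighborhood of $V$. Every point of $\frac13\Z^d\setminus F$ has
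distance at least $W$ from $V^+$.

Let $\zeta\doteq\nu-\nu'$. Choose a smooth function $g$, compactly supported in $]-1,2[^d$ and equal to one on
$[0,1]^d$. Expand $g(x)e^{-2\pi ix\cdot\xi}$ in Fourier series on $[-1,2]^d$, and integrate with respect to
$\zeta$. This gives the sampling formula
$$\Hat\zeta(\xi)~=~3^{-d}\sum_{\omega\in\frac13\Z^d}\Hat g(\xi-\omega)\,\Hat\zeta(\omega).$$
The terms with $\omega\in F$ vanish, $|\Hat\zeta|\leq 2p$, and $\Hat g$ is a Schwartz function. Hence, for every
integer $n$, all derivatives of $\Hat\zeta$ of order $\leq q$ are bounded on $V^+$ by $C_n\,p\,W^{-n}$.
\v
{\bf 2.} By mollifying the characteristic function of the $\frac12$-neighborhood of $V$, we obtain a real, even,
smooth function $\Pi$, equal to one on $V$ and supported in $V^+$, whose derivatives of order $\leq q$ are bounded
by $C$. Define the real function $v$ by $\Hat v=\Pi\,\Hat\zeta$. Since $V^+$ has volume at most $CL^d$,
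integration by parts and step {\bf 1} yield
$$|v(x)|~\leq~C_n\,p\,L^dW^{-n}\,(1+|x|)^{-q}.$$
On the other hand, by (\ref{psi}) the function $\nu*\psi$ is comparable with $p\,(1+|x|)^{-q}$. Choose $n$ so that
$n\ve/2>d+(d+1)/\alpha$. For all $L$ sufficiently large we then have $|v|\leq\kappa\,\nu*\psi$. The continuous
function $f\doteq v+\kappa\,\nu*\psi$ thus satisfies
$$0\leq f(x)\leq C\kappa p\,(1+|x|)^{-q},\qquad\quad\Supp(\Hat f)\subseteq B(0,L+1),$$
and $\Hat f=\Hat\nu-\Hat{\nu'}+\kappa\Hat\psi\,\Hat\nu$ on $V$.
\v
{\bf 3.} Set $w_z\doteq h^df(z)$, so that (\ref{wz}) holds. By the Poisson summation formula,
$$\Hat w(\xi)~=~\sum_{l\in\Z^d}\Hat f(\xi+4L\,l)~=~\Hat f(\xi)\qquad\hbox{for }|\xi|\leq L.$$
This proves (\ref{ex}).
\endproof
\v
{\bf Proof of Theorem~\ref{t:2}.} The lower bound is contained in Lemma~\ref{l:ap}. To prove the upper bound, set
$$\beta~\doteq~1-(k+\sigma+\ve)(1-\alpha)~\leq~\alpha-\ve(1-\alpha).$$
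If $\beta\leq 0$, the result follows from (\ref{Bb}) and Corollary~\ref{c:dim}, applied with exponent zero.
We thus assume $\beta>0$. By the same corollary, it suffices to show that $s^{-\beta}\B(s)$ is bounded.

Let $L\doteq 1/\delta\geq L_0$, let $0<s\leq 1$, and set $R\doteq Ls$. We denote by $C'$ constants which may
depend on $\mu$, $L$ and all the data, but not on $s$.
\v
{\bf 1.} Consider the set
$$V~\doteq~\bigl\{\xi\,;~~|\xi|\leq L,\quad\xi\cdot\bfn=0~\hbox{ for some }\bfn\in\Supp(\eta)\bigr\}.$$
Since $L\delta=1$, it is covered by $N\leq L^\sigma$ slabs $\{|\xi\cdot\bfn_i|\leq 1\}$. Let $F$ be the set provided
by Lemma~\ref{l:quad}.

Finitely many cubes $Q=x_Q+[0,R[^d$ of $\Q_R$ have positive mass. For each of them, call $\mu_Q$ the restriction of
$\mu$ to $Q$. Apply Lemma~\ref{l:R} on the set $\{X\in Q\}$, to $Z$ and to the real and imaginary parts of
$\exp(-2\pi i\,X\cdot\omega/R)$, $\omega\in F$. This yields a measure $\mu'_Q$ on $Q\cap\Supp(\mu)$, with mass
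$\mu(Q)$ and at most $J$ atoms, where
\bel{J}J~\doteq~2\,\#F+2~\leq~C\min\bigl\{L^{k+\sigma+\ve/2},~L^d\bigr\}.\eeq
The measure $\mu'\doteq\sum_Q\mu'_Q=\sum_jp_j\delta_{X(\theta_j)}$ satisfies (\ref{Zc}). By H\"older's inequality,
\bel{pj}s\sum_jp_j^\alpha~\leq~sJ^{1-\alpha}\sum_Q\mu(Q)^\alpha~=~J^{1-\alpha}L^{-1}\A(Ls).\eeq

{\bf 2.} Apply Lemma~\ref{l:quad} to $\mu_Q$ and $\mu'_Q$, in the coordinates $(x-x_Q)/R$. We obtain a positive
measure $w_Q=\sum_zw_{Q,z}\,\delta_{x_Q+Rz}$. Its mass is $\kappa\mu(Q)$, by (\ref{ex}) at $\xi=0$. Define
$$\mu^\sharp\doteq\frac{\mu'+\sum_Qw_Q}{1+\kappa}\,,\qquad\quad\nu\doteq\mu^\sharp*\lambda_s\,,\qquad\quad
\lambda\doteq\frac{\delta_{0}+\kappa R^{-d}\psi(x/R)\,dx}{1+\kappa}\,,$$
where in the last formula $\delta_0$ stands for the Dirac mass at the origin. Then $\|\nu\|=M$, while $\lambda$ is a
probability measure. By (\ref{ex}), the Fourier transforms of $\mu^\sharp$ and $\mu*\lambda$ agree on $R^{-1}V$.
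By (\ref{l2}), the measures $\nu$ and $\mu*\lambda*\lambda_s$ thus have the same projection in every direction
$\bfn\in\Supp(\eta)$. From (\ref{S3}) we conclude
\bel{Sn2}\S^\eta(\nu)~\geq~\S^\eta(\mu).\eeq

{\bf 3.} To irrigate $\nu$, we first irrigate $\mu'$. Next, a fraction $\kappa/(1+\kappa)$ of each atom of $\mu'_Q$
is moved along a segment to $x_Q$, and from there along segments to the points $x_Q+Rz$. This produces $\mu^\sharp$.
Finally, each atom is spread over a translate of $\lambda_s$.

By (\ref{wz}) and (\ref{q}),
$$\sum_zw_{Q,z}^\alpha\,(1+|z|)~\leq~C\,\kappa^\alpha\mu(Q)^\alpha L^{d(1-\alpha)}.$$
Recalling (\ref{l1}) and $s\leq R$, the total cost of moving and spreading the mass assigned to $w_Q$ is at most
$$C\,R\,\kappa^\alpha\mu(Q)^\alpha\,(J+L^d)~\leq~C\,s\,\mu(Q)^\alpha.$$
Here we used (\ref{J}) and $\kappa^\alpha=L^{-d-1}$. Spreading the remaining atoms costs at most
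$C_3s\sum_jp_j^\alpha$. By (\ref{conc}), Lemma~\ref{l:prune} and (\ref{pj}), we obtain
\bel{In2}\I^\alpha(\nu)~\leq~\I^\alpha(\mu)-c_1\B(s)+C\,J^{1-\alpha}L^{-1}\A(Ls).\eeq

{\bf 4.} The atoms of $\mu'$ and the vertices $x_Q$ lie in the half space $\{x_d\geq 0\}$. A point $x_Q+Rz$ can lie
below the height $-s^\alpha/2$ only if $|z|>s^{\alpha-1}/(2L)$. By (\ref{wz}), (\ref{l1}) and (\ref{q}),
$$\nu\bigl(\{x_d<-s^\alpha\}\bigr)~\leq~CM\,(Ls^{1-\alpha})^{q-d}+C_3Ms~\leq~C's.$$
Insert this bound, (\ref{Sn2}) and (\ref{In2}) in (\ref{lift}), with $t=s^\alpha$. Estimating $\A(Ls)$ by
Lemma~\ref{l:cover}, we arrive at the recursive inequality
\bel{rec}\B(s)~\leq~C\,J^{1-\alpha}L^{-1}\sum_{j\geq 0}2^{-\alpha j}\,\B(2^jLs)+C's^\alpha,\qquad 0<s\leq 1.\eeq

{\bf 5.} For $0<t\leq 1$ define $K(t)\doteq\sup_{s\geq t}s^{-\beta}\B(s)$. This is finite, by (\ref{Bb}).
For $t\leq s\leq 1$, from (\ref{rec}) and (\ref{J}) it follows that
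$$s^{-\beta}\B(s)~\leq~\frac{C\,J^{1-\alpha}L^{\beta-1}}{1-2^{\beta-\alpha}}\,K(t)+C'~\leq~
\frac{C\,L^{-\ve(1-\alpha)/2}}{1-2^{-\ve(1-\alpha)}}\,K(t)+C'.$$
If $L=1/\delta$ exceeds a threshold depending only on $d,\alpha,\tau,\ve$, the coefficient of $K(t)$ is at most $1/2$.
Then $K(t)\leq 2K(1)+2C'$. Letting $t\to 0$ completes the proof.
\endproof
\v
In two natural situations, transversality is automatic.

\begin{corollary}\label{c:sky}
Let $d\geq 2$ and $1-\frac{1}{d-1}<\alpha<1$.
\begin{itemize}
\item[(i)] For all $N\geq 1$ and $\ve>0$ there exists $\delta=\delta(d,\alpha,N,\ve)>0$ such that, if $\eta$ is
supported on $N$ caps of radius $\delta$, then every optimal measure has dimension between $d-1$ and $d-1+\ve$.
\item[(ii)] If $\Supp(\eta)$ has lower box dimension $\sigma<1$, then every optimal measure has dimension between
$d-1$ and $d-1+\sigma$.
\end{itemize}
\end{corollary}

{\bf Proof.} For any unit vector $\bfn$, the set $\{\bfe\in S^{d-1}\,;~|\bfe\cdot\bfn|<t\}$ has normalized surface
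measure at most $C_d\,t$. Given $\bfn_1,\dots,\bfn_N$, we can thus find $\bfe$ such that $|\bfe\cdot\bfn_i|\geq 2\tau_N$
for all $i$, where $\tau_N\doteq(4C_dN)^{-1}$. If $\eta$ is supported on $N$ caps of radius $\delta\leq\tau_N$, then
(\ref{tr}) holds with $\tau=\tau_N$.

To prove (i), we can assume $\ve\leq 1$. Apply Theorem~\ref{t:2} with $\tau=\tau_N$, and with both $\sigma$ and $\ve$
replaced by $\ve/2$. It suffices to take $\delta\leq\min\{\tau_N,\delta_0\}$ so small that $N\leq\delta^{-\ve/2}$.

To prove (ii), let $\sigma<\sigma'<1$. There are arbitrarily small radii $\delta$ for which $\Supp(\eta)$ is covered by
$N\leq\delta^{-\sigma'}$ caps. Since $\sigma'<1$, one of these coverings satisfies $\delta\leq\tau_N$. Hence (\ref{tr})
holds for some $\tau>0$. With this $\tau$ fixed, Theorem~\ref{t:2} bounds the dimension by $d-1+\sigma'+\ve$, for every
$\ve>0$. We conclude by letting $\ve\to 0$ and $\sigma'\to\sigma$.
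\endproof

\begin{remark}{\rm
Three questions are not settled by the above arguments. The first is whether the set $\Sigma$ in (\ref{leaf}) is
rectifiable. The second is whether the $\ve$ in Corollary~\ref{c:sky}(i) can be removed. The third is the dimension of the
optimal measure in (OPB) when light comes from the entire sky. In that case the shadows determine all Fourier modes of
$\mu$, and the count of constraints gives no information.}
\end{remark}

\end{document}
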